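# The Price of Outliers in Inference for Production Frontiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how short a confidence interval for a production frontier can be if it is built from the $k$ largest feasible outputs and must keep its level after $r$ arbitrary observations are added. We work in the fixed-$k$ limit experiment with extreme value index $\xi<0$. As $r\to\infty$ and $k/r\to\infty$, we find the minimax length of equal-tailed intervals, including its constant, and attain it with an explicit combination of extreme quantiles. For $-1<\xi<0$, this combination ignores at least a constant multiple of $\min(k,r^2)$ of the largest outputs. Outliers that exceed the frontier value are much cheaper. If $\xi\neq-1$ and their number has a known $o(n)$ bound, the domain of attraction condition alone allows us to count them up to an $O_p(1)$ error and to estimate the frontier at the rate of the clean sample maximum.

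## 1 Introduction

A production frontier gives the largest output attainable from given inputs. Because it is a boundary, the observations that say most about it are also those most easily confused with recording errors. Liu, Yang, and Zhang (2022), henceforth LYZ, address this problem by skipping the few largest outputs and combining the next ones through a quasi-posterior. Their validity and optimality theorems concern clean data, and they leave the effect of the trimming level to future work.

In this article, we ask how much robustness any method based on extreme quantiles can offer, and at what cost. Let $\gamma=-\xi>0$. We consider intervals that use the $k$ largest feasible outputs and control the error in each tail when up to $r$ arbitrary points are added. Lengths are measured in units of the error of the clean sample maximum. We obtain three results.

First, we give a lower bound on the length in the fixed-$k$ limit experiment, as $r\to\infty$ and $k/r\to\infty$. For $1/2<\gamma<1$, the length is at least of order $r^{2\gamma-1}$ however large $k$ is, even when no outlier is actually present. For $\gamma=1/2$, the leading case with one input, the sharp bound is a constant times $\{\log(k/r^2)\}^{-1/2}$ when $k/r^2\to\infty$. The same argument shows that skipping about $r$ outputs can be insufficient. In the regimes of Corollary 3.1, the worst-case coverage of the quasi-Bayesian interval tends to zero.

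Second, we construct an interval that attains the lower bound, with the same constant, for every $\gamma>0$. It is valid in the limit experiment for each fixed $r$ and $k\ge r+2$, and it can be used with an estimated index.

Third, we show that for $\gamma\ne1$ this cost is due to outliers lying *below* the frontier value. If all outliers lie above it, a spacing rule counts $o(n)$ of them with bounded error, without a second-order condition. This gives estimators and intervals at the rate of the clean sample maximum. The restriction $\gamma\neq1$ cannot be removed.

Robust frontier estimation goes back to Cazals, Florens, and Simar (2002) and Aragon, Daouia, and Thomas-Agnan (2005). Daouia, Florens, and Simar (2010) connect it with extreme value theory. Chernozhukov and Fernández-Val (2011) and Müller and Wang (2017) develop inference from a fixed number of extremes, and Woodroofe (1972), Hall (1982), and Janssen and Marohn (1994) study endpoint estimation and the information in extremes for clean data. Our pivot extends the ratio of distances to the endpoint used by Cooke (1979) and Weissman (1981). To our knowledge, the optimal length under contamination has not been determined.

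Our least favorable pair is the clipped likelihood ratio of Huber (1965), and our criterion is modeled on Huber (1968). Rieder (1994) develops the corresponding asymptotics for regular models, and Donoho (1994) the optimality of linear bias-aware intervals in Gaussian models. We apply these ideas to a Poisson boundary experiment with unknown scale, whose Fisher information is infinite when $1/2\le\gamma<1$. Chen, Gao, and Ren (2018) obtain lower bounds by making two contaminated laws coincide. We also need pairs that are merely hard to distinguish.

Bhattacharya, Kallitsis, and Stoev (2019) and Bhattacharya and Beirlant (2019) detect outliers by sequential tests, which they calibrate under second-order conditions. Zou, Davis, and Samorodnitsky (2020) estimate the number of missing extremes in heavy-tailed samples. We differ by bounding the counting error when the outliers are placed arbitrarily above a finite endpoint.

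Section 2 describes the model, and Section 3 gives the lower bound. Section 4 constructs the optimal interval. Section 5 treats outliers above the frontier value, and Section 6 concludes. The proofs are in the Appendix.

We write $\rightsquigarrow$ for weak convergence and $\Phi$ for the standard normal CDF. The relation $a\sim b$ means $a/b\to1$, and $a\asymp b$ means that $a/b$ is bounded away from zero and infinity. We fix $\alpha\in(0,1)$ and put $z=\Phi^{-1}(1-\alpha/2)$ and $\delta=2z$.

## 2 Setup

Fix an input level $x$. Let $F(y/x)=\mathbb P(Y\le y\mid X\le x)$, with quantile function $q(\cdot)$. Under free disposability, the frontier value is $\theta=\psi(x)=q(1)$. We use the assumptions of LYZ.

**Assumption 1.** The clean observations $(X_i,Y_i)_{i=1}^n$ are i.i.d., and $p_0=\mathbb P(X\le x)>0$.

**Assumption 2.** $\theta$ is finite, and $t\mapsto1-F(\theta-t/x)$ is regularly varying at zero with index $1/\gamma$, where $\gamma>0$.

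Let $Y_{(1)}\ge Y_{(2)}\ge\cdots$ be the clean outputs with $X_i\le x$. These are the first-stage quantile estimates of LYZ. Put $D_j=\theta-Y_{(j)}$ and $a_n=\theta-q(1-1/(np_0))$. For each fixed $k$,
$$(D_j/a_n)_{j\le k}\rightsquigarrow(\Gamma_j^\gamma)_{j\le k},\qquad \Gamma_j=\mathcal E_1+\dots+\mathcal E_j, \tag{2.1}$$
where the $\mathcal E_i$ are i.i.d. standard exponential; see the proof of Theorem 3.1 in LYZ. The *limit experiment* is therefore
$$Y_{(j)}=\theta-\sigma\Gamma_j^\gamma,\qquad j\ge1,$$
with $\theta\in\mathbb R$ and $\sigma>0$ unknown.

An *$r$-contamination* adds at most $r$ outputs. They may depend on the clean data and on auxiliary randomness. We write $V_1\ge V_2\ge\cdots$ for the ordered contaminated outputs, both in the sample and in the limit experiment.

An outlier need not exceed $\theta$, even if it lies outside the technology. For example, the simulations of LYZ contain a point with input below $1.5$ and output $\psi(2.25)$. At $x=3$, this point enters the effective sample below $\psi(3)$.

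An *interval* is a pair of measurable functions $L\le U$ of $(V_1,\dots,V_k)$. It may depend on $\gamma$ and need not be equivariant. It is *$r$-robust* if, in the limit experiment,
$$\mathbb P(L>\theta)\le\alpha/2\quad\text{and}\quad\mathbb P(U<\theta)\le\alpha/2$$
for every $\theta$, $\sigma$, and $r$-contamination. Posterior quantile intervals are equal-tailed in this sense on clean data.

**Assumption 3.** $(r,k)$ runs through a sequence with $r\to\infty$ and $k/r\to\infty$.

Assumption 3 is used for statements about optimal length. It places no restriction on $k/r^2$.

## 3 A Lower Bound

We first define the optimal length $\omega=\omega(r,k)$. For $\gamma\ge1$, let $\omega=r^\gamma$.

For $\gamma<1$, the score for the endpoint at rank $u$ is
$$g(u)=\frac{1-\gamma}{\gamma}u^{-\gamma}.$$
Its mean over $(0,k)$ is $\bar g=g(u^*)$, where $u^*=(1-\gamma)^{1/\gamma}k$. For $0<A\le B\le k$, define the clipped score and its centered version,
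$$g_{A,B}(u)=g(\min\{\max(u,A),B\}),\qquad\varphi_{A,B}=g_{A,B}-\frac1k\int_0^kg_{A,B}.$$
Let $\|\cdot\|$ be the norm of $L^2(0,k)$. Choose $A<u^*<B$ to solve
$$\int_B^k\{g(B)-g(u)\}\,du=A^{1-\gamma},\qquad r\|\varphi_{A,B}\|=\delta A^{1-\gamma}, \tag{3.1}$$
and set
$$\omega=rA^{\gamma-1}=\delta/\|\varphi_{A,B}\|. \tag{3.2}$$
Since $\int_0^A\{g-g(A)\}=A^{1-\gamma}$, the first equation in (3.1) says that equal areas are clipped at the two ends.

**Proposition 3.1.** *Let $\gamma<1$. Then (3.1) has a unique solution, which is continuous in $\gamma$. Under Assumption 3, the following hold.*

1. *$A\ge c_0\min(k,r^2)$ for a constant $c_0=c_0(\gamma,\alpha)>0$.*
2. *If $k=O(r^2)$, then $\omega\asymp rk^{\gamma-1}$. If $k=o(r^2)$, then $\omega\sim(1-\gamma)^{1-1/\gamma}rk^{\gamma-1}$.*
3. *If $k/r^2\to\infty$, then*
$$\omega\sim\begin{cases}\delta\sqrt{1-2\gamma}\;k^{\gamma-1/2},&\gamma<1/2,\\[2pt] \delta/\sqrt{\log(k/r^2)},&\gamma=1/2,\\[2pt] \left\{\dfrac{\delta^2\gamma(2\gamma-1)}{2(1-\gamma)^2}\right\}^{1-\gamma}r^{2\gamma-1},&1/2<\gamma<1.\end{cases}$$

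The simulation designs of LYZ have $\gamma=2/5$, $1/2$, and $2/3$, one in each case of part 3. For comparison with clean data, let $\omega_0(k)=\delta\sqrt{1-2\gamma}\,k^{\gamma-1/2}$ if $\gamma<1/2$ and $\omega_0(k)=\delta/\sqrt{\log k}$ if $\gamma=1/2$.

**Theorem 3.1.** *Consider the limit experiment, and fix $c\in(0,1)$.*

1. *Under Assumption 3, every sequence of $r$-robust intervals satisfies*
$$\liminf\ \sup\ \mathbb P(U-L\ge c\sigma\omega)\ \ge\ \Phi((1-2c)z)-\alpha/2\ >0, \tag{3.3}$$
*where the supremum is over $\theta$, $\sigma$, and $r$-contaminations.*
2. *Suppose in addition that $\gamma\le1$. At every $(\theta,\sigma)$, on uncontaminated data,*
$$\liminf\mathbb P(U-L\ge c\sigma rk^{\gamma-1})\ge1-\alpha.$$
*If $\gamma<1$ and $k/r^2\to\infty$, then (3.3) also holds on uncontaminated data, without the supremum.*
3. *If $\gamma\le1/2$ and $k\to\infty$, every sequence of $0$-robust intervals satisfies (3.3) on uncontaminated data, with $\omega_0(k)$ in place of $\omega$.*

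We make four remarks. First, part 2 shows that for $\gamma\le1$ the order of the cost is set by the number of outliers guarded against, even if none occurs. Part 3 restates the classical clean-data benchmark for our criterion.

Second, making the two contaminated laws coincide gives the term $rk^{\gamma-1}$, which vanishes as $k\to\infty$ when $\gamma<1$. For $1/2<\gamma<1$, the actual bound stays at order $r^{2\gamma-1}$. It is therefore not the sum of that term and the clean error, which is bounded.

Third, the theorem also constrains procedures applied to samples. Its proof uses only two parameter values, with outliers independent of the clean data. For each such $(\theta,\sigma)$, take inputs $X_i\le x$ independent of the outputs and
$$\mathbb P(Y_i>y)=\{(2+n^{-\gamma}\theta-y)/\sigma\}^{1/\gamma}.$$
For fixed $(r,k)$, the rescaled $k$ largest outputs converge in total variation to the limit experiment, by Scheffé's lemma. The bound thus applies, with $\sigma$ replaced by $a_n$, to any $n$-dependent interval based on these outputs and their inputs whose coverage is required along the two sequences.

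Fourth, the proof applies to the quasi-Bayesian interval. Fix ranks $k_0<k_0'<k_1$ and let $S=V_{k_0}-V_{k_0'}$. Let $f$ be the density of $((V_j-\theta)/S)_{j=k_1}^k$ on clean data. The limiting rule of LYZ, using all ranks from $k_1$ to $k$, reports the quantiles $\hat q(\tau)$ of the density proportional to
$$t\mapsto f\big(((V_j-t)/S)_{j=k_1}^k\big).$$

**Corollary 3.1.** *Suppose Assumption 3 holds, $\gamma<1$, $2k_1\le k$, and $k_1=o(r^2)$. Suppose also that $\gamma>1/2$ or $k=o(r^2)$. Then there are parameters and $r$-contaminations in the limit experiment under which $\mathbb P(\hat q(\alpha/2)>\theta)\to1$.*

The corollary covers the choice $k_0=r+2$ and $k_1=r+O(1)$. It does not contradict the theorems of LYZ, which assume clean data. It shows that trimming enough to prevent breakdown need not preserve coverage.

## 4 Inference

Let $k\ge r+2$. Take nonnegative weights $(w_j)_{r<j<k}$ that sum to one, and let $\bar V=\sum_jw_jV_j$. Define
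$$W_-=\min_{0\le s\le r}\frac{\sum_jw_j\Gamma_{j-s}^\gamma}{\Gamma_{k-s+1}^\gamma},\qquad W_+=\frac{\sum_jw_j\Gamma_j^\gamma}{\Gamma_{k-r}^\gamma}. \tag{4.1}$$
Let $c_-$ be the $\alpha/2$ quantile of $W_-$ and $c_+$ the $1-\alpha/2$ quantile of $W_+$. Both can be simulated, and $c_-<1$. Our interval is
$$L=V_k+\frac{\bar V-V_k}{1-c_-},\qquad U=V_k+\frac{\bar V-V_k}{1-c_+}, \tag{4.2}$$
with $U=\infty$ if $c_+\ge1$.

If $\gamma<1$ and the solution of (3.1) has $A\ge r+1$, we take
$$w_j\propto j^{1-\gamma}\{g_{A,B}(j)-g_{A,B}(j+1)\}. \tag{4.3}$$
Otherwise, we take $w_{r+1}=1$. We call this choice the *optimal weights*.

**Theorem 4.1.** *In the limit experiment, (4.2) is $r$-robust for every $k\ge r+2$ and every choice of weights. With the optimal weights and under Assumption 3,*
$$\frac{U-L}{\sigma\omega}\stackrel{p}{\longrightarrow}1$$
*uniformly over $\theta$, $\sigma$, and $r$-contaminations.*

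Theorems 3.1 and 4.1 together identify $\omega$ as the minimax length. It is attained with probability tending to one, and no smaller multiple of it is.

The weights (4.3) are approximately proportional to $j^{-2\gamma}$ on $[A,B]$ and vanish elsewhere. By Proposition 3.1, they ignore at least a constant multiple of $\min(k,r^2)$ of the largest outputs. The reason is that the outliers can shift rank $j$ by $r$, while sampling noise shifts it by only $\sqrt j$. The optimal combination is also linear, although the individual extreme quantiles are not normal.

In a sample, we replace $\gamma$ by a consistent estimator in the weights and in $c_\pm$. One choice is the estimator of Pickands (1975),
$$\hat\gamma=\log_2\frac{V_{2m}-V_{4m}}{V_m-V_{2m}}. \tag{4.4}$$
It is consistent under $r_n$-contamination whenever $m/(r_n+1)\to\infty$ and $m/n\to0$; see Appendix F.

**Theorem 4.2.** *Suppose Assumptions 1 and 2 hold and $\hat\gamma\stackrel{p}{\to}\gamma$. Fix $(r,k)$ such that $c_+<1$ and the weights are continuous at $\gamma$. Under any sequence of $r$-contaminations, the plug-in interval has length $O_p(a_n)$ and satisfies*
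$$\limsup_{n\to\infty}\mathbb P(L>\theta)\le\alpha/2,\qquad\limsup_{n\to\infty}\mathbb P(U<\theta)\le\alpha/2.$$
*Under Assumption 3, the optimal weights eventually meet both conditions on $(r,k)$, and for every $\epsilon>0$,*
$$\lim_{(r,k)}\ \limsup_{n\to\infty}\ \mathbb P\left(\left|\frac{U-L}{a_n\omega}-1\right|>\epsilon\right)=0.$$

## 5 Outliers above the Frontier Value

LYZ choose their trimming level from the number of outliers spotted by inspection. We now show that outliers above $\theta$ can be counted automatically, even when they are numerous and no gap separates them from the clean data.

**Assumption 4.** The effective sample contains $s\le r_n$ added outputs, all at least $\theta$. The bound $r_n$ is known, $r_n\to\infty$, and $r_n/n\to0$. In addition, $\gamma\ne1$ and $\hat\gamma\stackrel{p}{\to}\gamma$.

The estimator (4.4) meets the last requirement. For $i\ge0$ and $j\ge1$, let
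$$R(i,j)=\frac{V_{i+1}-V_{i+2j+1}}{V_{i+1}-V_{i+j+1}},$$
with $R(i,j)=\infty$ if the denominator is zero. For large $j$, the ratio $R(s,j)$ is near $2^\gamma$, while $R(s+j,j)$ is near
$$\chi(\gamma)=\frac{3^\gamma-1}{2^\gamma-1}.$$
These two values differ when $\gamma\ne1$, because strict concavity or convexity of $t^\gamma$ gives $2^\gamma+3^\gamma\neq1+4^\gamma$. Put
$$\eta(\gamma)=\tfrac12\min\{2^\gamma-1,\ |\chi(\gamma)-2^\gamma|\}.$$

Say that a candidate $i$ *passes at scale $j$* if
$$|R(i,j)-2^{\hat\gamma}|<\eta(\hat\gamma)\le|R(i+j,j)-2^{\hat\gamma}|. \tag{5.1}$$
Let $J(i)$ be the largest scale $j\le r_n$ at which $i$ does not pass, and let $J(i)=0$ if there is none. Our count $\hat s$ is the smallest minimizer of $J(i)$ over $0\le i\le r_n$.

**Theorem 5.1.** *Suppose Assumptions 1, 2, and 4 hold. Let $\mathcal K\subset(0,\infty)\setminus\{1\}$ be a compact set containing $\gamma$. There are positive constants $C_1$ and $C_2$, depending only on $\mathcal K$, for which the following hold.*

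1. *For every integer $d\ge0$, $\limsup_n\mathbb P(|\hat s-s|>d)\le C_1e^{-C_2d}$.*
2. *$V_{\hat s+1}-\theta=O_p(a_n)$.*
3. *Delete the $\max(\hat s-d,0)$ largest outputs, and compute the plug-in interval with $r=2d$, where $(2d,k)$ meets the conditions of Theorem 4.2. Its length is $O_p(a_n)$, and each tail error has upper limit at most $\alpha/2+C_1e^{-C_2d}$.*
4. *If $\gamma\le1/2$, $d=\lfloor\log k\rfloor$, and the optimal weights are used, the length of this interval divided by $a_n\omega_0(k)$ tends to one in probability as $n\to\infty$ and then $k\to\infty$.*

Three consequences follow. First, the number of outliers tolerated at the rate $a_n$ increases from a fixed number to $o(n)$, under the same tail assumption as in LYZ. The nominal level in part 3 is restored by taking $d$ large and reducing $\alpha$ accordingly.

Second, for $\gamma\le1/2$, part 4 matches the bound in Theorem 3.1(3) for intervals that use $k$ outputs of a clean sample. For $1/2<\gamma<1$, the length in part 3 does not grow with the number of outliers, in contrast with the order $r^{2\gamma-1}$ for arbitrary ones.

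Third, the case $\gamma=1$ is a true exception. There, the proof of Theorem 3.1(2) uses only outliers above the frontier value, and it forces a length of order $r$.

## 6 Conclusion

We have found the minimax length of outlier-robust, equal-tailed intervals based on the largest feasible outputs, together with an interval that attains it. For $\gamma\neq1$, the cost of robustness depends sharply on whether the outliers can lie below the frontier value.

The optimality statement is asymptotic in the number of outliers, and we do not claim exact optimality for a small fixed $r$. Methods that also exploit smoothness of the frontier in the inputs are outside its scope.

## Appendix

### A A Two-Point Lemma

The construction adapts Huber's (1965) least favorable pair to Poisson processes. Let $K=k+k^{2/3}$. In this lemma, $\varphi_{A,B}$ and its norm are computed on $(0,K)$.

**Lemma A.1.** *Let $\gamma<1$ and $k\to\infty$. Suppose that sequences $0<A\le B\le K$ and $h>0$ satisfy*
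$$hA^{-\gamma}\to0,\qquad h\|\varphi_{A,B}\|\to\rho<\infty.$$
*Then there are laws $P_0$ and $P_1$ with the following properties. The clean data have $(\theta,\sigma)=(0,1)$ under $P_0$ and $\theta=-h$ under $P_1$. Under $P_i$, an independent Poisson process of total mass $\nu_i$ is added, where*
$$\nu_0=(1+o(1))\,h\int_B^K\{g(B)-g\},\qquad\nu_1=(1+o(1))\,hA^{1-\gamma}.$$
*For events $E$ determined by $(V_1,\dots,V_k)$ and any $\beta\in(0,1)$,*
$$\limsup P_1(E)\le\beta\quad\Longrightarrow\quad\limsup P_0(E)\le\Phi(\Phi^{-1}(\beta)+\rho). \tag{A.1}$$

**Proof.** Use the coordinate $u=(-y)^{1/\gamma}$ for $y<0$. When $(\theta,\sigma)=(0,1)$, the clean points form a Poisson process of unit intensity. When $(\theta,\sigma)=(-h,\kappa^{-\gamma})$, they have mean measure $\kappa(u^\gamma-h)_+^{1/\gamma}$ on $(0,u]$, and hence intensity
$$\ell(u)=\kappa(1-hu^{-\gamma})^{1/\gamma-1}\,1\{u^\gamma>h\}. \tag{A.2}$$
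This function is nondecreasing because $\gamma<1$.

On $(0,K]$, add outliers with intensity $(\ell/\ell(B)-1)_+$ under $P_0$ and $(\ell(A)-\ell)_+$ under $P_1$. The total intensities are $\lambda_0=\max\{1,\ell/\ell(B)\}$ and $\lambda_1=\max\{\ell,\ell(A)\}$. Their log ratio is
$$e(u)=\log\ell(\min\{\max(u,A),B\}).$$
Choose $\kappa$ so that $\int_0^Ke=0$.

On $[A,K]$, we have $(\log\ell)'(u)=-hg'(u)/(1-hu^{-\gamma})$. Therefore, uniformly over $A\le u\le v\le K$,
$$\log\ell(v)-\log\ell(u)=(1+o(1))\,h\{g(u)-g(v)\}. \tag{A.3}$$
Since $hg(A)\to0$, it follows that $\sup|e|\to0$ and $\sup|\lambda_0-1|\to0$. It also follows that
$$\int_0^Ke^2=\frac1{2K}\int_0^K\!\!\int_0^K\{e(u)-e(v)\}^2\,du\,dv=(1+o(1))h^2\|\varphi_{A,B}\|^2\to\rho^2.$$
The formula for $\nu_0$ follows from (A.3). Also,
$$\nu_1=A\ell(A)-\kappa(A^\gamma-h)^{1/\gamma}=\ell(A)hA^{1-\gamma},$$
and $\ell(A)\to1$.

The log likelihood ratio of the points $u_i$ in $(0,K]$ is
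$$\Big\{\sum_ie(u_i)-\int e\lambda_0\Big\}-\int\{\exp(e)-1-e\}\lambda_0.$$
Under $P_0$, the first term converges to $\mathcal N(0,\rho^2)$, as its characteristic function shows. The last integral tends to $\rho^2/2$. Le Cam's third lemma and the Neyman–Pearson lemma now give (A.1) for events determined by the points in $(0,K]$.

For a general $E$, intersect it with the event that $(0,K]$ contains at least $k$ points. The intersection is determined by these points. Its $P_1$-probability is at most $P_1(E)$, and its $P_0$-probability is $P_0(E)-o(1)$. ∎

When $\limsup\nu_i/r<1$ and $r\to\infty$, we discard the outliers whenever their number exceeds $r$. This gives $r$-contaminations and changes all probabilities by $o(1)$. We do so below without further mention.

### B Proof of Proposition 3.1

The left side of the first equation in (3.1) decreases continuously and strictly from $(u^*)^{1-\gamma}$ at $B=u^*$ to zero at $B=k$. It therefore defines a decreasing function $B(A)$ on $(0,u^*]$. For this choice, $g_{A,B}$ has mean $\bar g$. Hence $|\varphi_{A,B(A)}|$ is pointwise nonincreasing in $A$.

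Put $a=A/k$ and $a^*=u^*/k$. By scaling,
$$\|\varphi_{A,B(A)}\|=k^{1/2-\gamma}H(a),$$
where $H$ is continuous, nonincreasing, positive on $(0,a^*)$, and zero at $a^*$. The second equation in (3.1) becomes
$$H(a)a^{\gamma-1}=\delta\sqrt k/r. \tag{B.1}$$
Its left side is continuous in $(a,\gamma)$ and decreases strictly in $a$ from infinity to zero. This proves existence, uniqueness, and continuity.

By (3.2) and monotonicity,
$$\omega=\max_{0<a<a^*}\min\{rk^{\gamma-1}a^{\gamma-1},\ \delta k^{\gamma-1/2}/H(a)\}.$$
In particular,
$$\omega(r,K)\sim\omega(r,k)\quad\text{whenever }K\sim k. \tag{B.2}$$

If $a\le a^*/2$, then $H(a)^2\ge a\,g(a)^2(1-2^{-\gamma})^2$. Substituting in (B.1) bounds $A$ below by a constant times $r^2$. Otherwise $A>a^*k/2$. This proves part 1.

If $k=O(r^2)$, then (B.1) keeps $a$ away from zero. If $k=o(r^2)$, it gives $a\to a^*$. Part 2 follows from $\omega=r(ak)^{\gamma-1}$.

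If $k/r^2\to\infty$, then $a\to0$ and $B/k\to1$. Integrating the squared clipped score and subtracting its squared mean gives
$$H(a)^2\sim\begin{cases}1/(1-2\gamma),&\gamma<1/2,\\ \log(1/a),&\gamma=1/2,\\ \dfrac{2(1-\gamma)^2}{\gamma(2\gamma-1)}a^{1-2\gamma},&\gamma>1/2.\end{cases} \tag{B.3}$$
For $\gamma=1/2$, (B.1) then gives $\log(1/a)\sim\log(k/r^2)$. For $\gamma>1/2$, it gives
$$A\sim\frac{2(1-\gamma)^2}{\gamma(2\gamma-1)}\frac{r^2}{\delta^2}.$$
Part 3 follows from (3.2). ∎

### C Proof of Theorem 3.1

An affine change of coordinates moves any $(\theta,\sigma)$ to $(0,1)$. Suppose that $P_0$ and $P_1$ have frontier values $0$ and $-h$, involve admissible contaminations, and satisfy (A.1). Robustness gives $P_1(L>-h)\le\alpha/2$ and $P_0(U<0)\le\alpha/2$. Hence
$$\liminf P_0(U-L\ge h)\ge\Phi(z-\rho)-\alpha/2. \tag{C.1}$$
It remains to choose the two laws.

**Part 1, $\gamma<1$.** Let $(A,B)$ solve (3.1) for $(r,K)$, and take $h=c\,\omega(r,k)$. By (B.2), $h\sim crA^{\gamma-1}$. Proposition 3.1(1) gives $hA^{-\gamma}\sim cr/A\to0$. Lemma A.1 applies with $\rho=c\delta=2cz$ and $\nu_0\sim\nu_1\sim cr$. Thus (C.1) is (3.3).

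**Part 1, $\gamma\ge1$.** Take $h=cr^\gamma$ and $\kappa=1$ in (A.2). On $(0,K]$, add outliers so that both laws have intensity $\max(1,\ell)$. Since $\ell\ge1$ on $u>h^{1/\gamma}$, the added masses are
$$\nu_1=h^{1/\gamma},\qquad\nu_0=(K^\gamma-h)^{1/\gamma}-K+h^{1/\gamma}\le h^{1/\gamma}.$$
Both are at most $c^{1/\gamma}r$. The two processes coincide on $(0,K]$, so (C.1) holds with $\rho=0$. This implies (3.3).

**Part 2.** If $\gamma=1$, the preceding pair has $\nu_0=0$. All outliers under $P_1$ lie in $(-h,0)$, above its frontier value.

If $\gamma<1$, apply Lemma A.1 with $A=B=K$ and $h=crk^{\gamma-1}$. Then $\rho=0$, $\nu_0=0$, and $\nu_1\sim cr$, which proves the first claim.

If $k/r^2\to\infty$, keep $A$ and $h$ from part 1 but replace $B$ by $K$. Again $\nu_0=0$. The original $B$ satisfies $B/K\to1$, so
$$\|\varphi_{A,K}-\varphi_{A,B}\|\le\sqrt K\{g(B)-g(K)\}=o(K^{1/2-\gamma})=o(\|\varphi_{A,B}\|).$$
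Thus $\rho=2cz$ as before.

**Part 3.** Take $A=1$, $B=K$, and $h=c\,\omega_0(k)\to0$. The calculation in (B.3) gives $h\|\varphi_{1,K}\|\to c\delta$. Here $\nu_0=0$ and $\nu_1\to0$, so removing all outliers changes probabilities by $o(1)$. Apply (C.1). ∎

### D Proof of Corollary 3.1

Let $m=\max(k_1,r)$ if $\gamma>1/2$, and let $m=\lfloor k/2\rfloor$ otherwise. Put
$$T=V_m+\frac{V_m-V_{2m}}{2^\gamma-1}.$$
On clean data with $(\theta,\sigma)=(0,1)$, we have $T=O_p(m^{\gamma-1/2})$ and $(V_m-V_{2m})/m^\gamma\stackrel{p}{\to}2^\gamma-1$.

Let $\mathcal D=((V_j-V_{k_1})/S)_{j=k_1}^k$. By a change of variables, the quasi-posterior law of $(t-V_{k_1})/S$ is the conditional law of $(\theta-V_{k_1})/S$ given $\mathcal D$ on clean data. Both $(T-V_{k_1})/S$ and $(V_m-V_{2m})/S$ are functions of $\mathcal D$. Therefore, the expected quasi-posterior mass of
$$\{t:|t-T|>Mm^{-1/2}(V_m-V_{2m})\}$$
equals the probability that this set contains $\theta$. That probability is small for large $M$, uniformly for large $m$. Markov's inequality gives $\hat q(\alpha/2)=O_p(m^{\gamma-1/2})$ on clean data.

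Now let $A=\min(r^2,K)$ and $B=K$. In both cases of the corollary, $m^{\gamma-1/2}=o(rA^{\gamma-1})$. Choose $\epsilon\to0$ so slowly that $h=\epsilon rA^{\gamma-1}$ satisfies $h/m^{\gamma-1/2}\to\infty$.

If $A=K$, then $\varphi_{A,K}=0$. Otherwise, for large $r$, we have $\gamma>1/2$ and $A=r^2$, so $h\|\varphi_{A,K}\|=O(hA^{1/2-\gamma})=O(\epsilon)$. Also $hA^{-\gamma}=\epsilon r/A\to0$. Lemma A.1 therefore applies with $\rho=0$, $\nu_0=0$, and $\nu_1=o(r)$.

Since $P_0(\hat q(\alpha/2)>-h)\to1$, applying (A.1) along subsequences gives $P_1(\hat q(\alpha/2)>-h)\to1$. The frontier value under $P_1$ is $-h$. ∎

### E Proof of Theorem 4.1

We prove robustness first, and then evaluate the length in three further steps.

**Step 1: robustness.** Let $s\le r$ be the number of outliers among $V_1,\dots,V_k$, with ties broken arbitrarily. The other $k-s$ points are $Y_{(1)},\dots,Y_{(k-s)}$. Hence
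$$D_{j-s}\le\theta-V_j\le D_j\quad(r<j\le k),\qquad\theta-V_k\le D_{k-s+1}. \tag{E.1}$$
Put $\Pi=(\theta-\bar V)/(\theta-V_k)$. By (E.1), for every contamination,
$$W_-\le\Pi\le W_+.$$
Moreover,
$$\theta-L=\frac{(\theta-V_k)(\Pi-c_-)}{1-c_-},\qquad U-\theta=\frac{(\theta-V_k)(c_+-\Pi)}{1-c_+},$$
the second when $c_+<1$. Thus $L>\theta$ implies $W_-<c_-$, and $U<\theta$ implies $W_+>c_+$. This proves robustness.

When $c_+<1$, we also have
$$U-L=(\bar V-V_k)\frac{c_+-c_-}{(1-c_-)(1-c_+)}, \tag{E.2}$$
$$D_{k-r}(1-W_+)\le\bar V-V_k\le D_k(1-W_-). \tag{E.3}$$
The bounds in (E.3) involve only clean data, which gives the uniformity in the theorem.

If $\gamma\ge1$, then $w_{r+1}=1$. Hence $(k/r)^\gamma W_-\stackrel{p}{\to}0$ and $(k/r)^\gamma W_+\stackrel{p}{\to}1$. It follows that $c_\pm\to0$ and $c_+-c_-\sim(r/k)^\gamma$, and (E.2)–(E.3) give the result.

From now on, $\gamma<1$. By Proposition 3.1, $A/r\to\infty$, so the weights are eventually given by (4.3). Write $\varphi=\varphi_{A,B}$.

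**Step 2: the deterministic quantities.** Let $\Delta_j=g_{A,B}(j)-g_{A,B}(j+1)$ and $Z=\gamma^{-1}\sum_{j<k}j^{1-\gamma}\Delta_j$, so that $\gamma w_jj^{\gamma-1}=\Delta_j/Z$. Define
$$\mu=\sum_jw_j(j/k)^\gamma,\qquad b=\gamma\sum_jw_jj^{\gamma-1}=\frac{g(A)-g(B)}Z,$$
$$b'=\gamma\mu k^{\gamma-1}\le b,\qquad\Lambda=\frac{\delta\|\varphi\|}Z+rb.$$
We claim that
$$\limsup\mu<1,\qquad\Lambda\sim(1-\mu)\omega,\qquad\Lambda=o(k^\gamma). \tag{E.4}$$

Let $\pi$ be the probability measure on $[A,B]$ with density proportional to $u^{1-\gamma}|g'(u)|$, that is, to $u^{-2\gamma}$. Since $\lfloor u\rfloor/u\to1$ uniformly on $[A,B]$,
$$Z\sim\gamma^{-1}\int_A^Bu^{1-\gamma}|g'(u)|\,du,\qquad\mu\sim\int(u/k)^\gamma\,\pi(du).$$
The density of $\pi$ is decreasing, so its mean is at most $(A+B)/2\le(u^*+k)/2$. Jensen's inequality gives $\limsup\mu<1$.

We compute $I=\int_0^k\varphi g$ in two ways. Writing $g=\bar g+\varphi+(g-g_{A,B})$ and using the equality of the clipped areas, we get
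$$I=\|\varphi\|^2+A^{1-\gamma}\{g(A)-g(B)\}.$$
By (3.2), this says $\omega I=Z\Lambda$. On the other hand, $\int_0^u(g-\bar g)=\gamma^{-1}u^{1-\gamma}\{1-(u/k)^\gamma\}$, so integration by parts gives
$$I=\gamma^{-1}\int_A^Bu^{1-\gamma}\{1-(u/k)^\gamma\}|g'(u)|\,du\sim Z(1-\mu).$$
Thus $\Lambda\sim(1-\mu)\omega$. Finally, $\omega/k^\gamma=(r/A)(A/k)^\gamma\to0$. This proves (E.4).

**Step 3: linearization.** For $t\ge0$, we have $|t^\gamma-1-\gamma(t-1)|\le(t-1)^2$. Hence, for $-1\le s\le r$ and $j>A-1$,
$$\Gamma_{j-s}^\gamma=j^\gamma+\gamma j^{\gamma-1}(\Gamma_j-j-s+\epsilon_{j,s}),$$
where
$$|\epsilon_{j,s}|\le|\Gamma_{j-s}-\Gamma_j+s|+\frac{(\Gamma_{j-s}-j)^2}{\gamma j}.$$
Doob's inequality gives
$$\mathbb E\max_s|\epsilon_{j,s}|=O(\sqrt r+r^2/j)=o(r)$$
uniformly over $j>A-1$. Consequently, uniformly over $0\le s\le r$ and $-1\le s'\le r$,
$$\sum_jw_j\Gamma_{j-s}^\gamma-\mu\Gamma_{k-s'}^\gamma=G-sb+s'b'+o_p(rb), \tag{E.5}$$
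where
$$G=\sum_{i=1}^k\zeta_i(\mathcal E_i-1),\qquad\zeta_i=\frac{g_{A,B}(i)-g(B)}Z-b'.$$

We have $\max_i|\zeta_i|\le b$ and $\sum_i\zeta_i=\gamma\sum_jw_jj^\gamma-kb'=0$. Thus $u\mapsto Z\zeta_{\lceil u\rceil}$ is the centered version of $u\mapsto g_{A,B}(\lceil u\rceil)$. The latter function is within $g(A)-g(B)=Zb$ of $g_{A,B}$ in $L^2(0,k)$. Since centering is a contraction,
$$\Big|\Big(\sum_i\zeta_i^2\Big)^{1/2}-\frac{\|\varphi\|}Z\Big|\le b\le\frac\Lambda r. \tag{E.6}$$

**Step 4: the length.** Every subsequence has a further subsequence along which
$$\|\varphi\|/(Z\Lambda)\to v,\qquad rb/\Lambda\to\beta,\qquad rb'/\Lambda\to\beta'.$$
Here $\delta v+\beta=1$ and $\beta'\le\beta$. By (E.6) and Lyapunov's theorem, $G/\Lambda\rightsquigarrow\mathcal N(0,v^2)$, where $v=0$ is allowed.

Also, $\Gamma_{k-s'}/k\stackrel{p}{\to}1$ uniformly in $s'$. Apply (E.5) with $s'=s-1$ for $W_-$, and with $(s,s')=(0,r)$ for $W_+$. This gives
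$$\frac{k^\gamma(W_--\mu)}\Lambda\rightsquigarrow\mathcal N(\beta'-\beta,v^2),\qquad\frac{k^\gamma(W_+-\mu)}\Lambda\rightsquigarrow\mathcal N(\beta',v^2).$$
The quantiles converge as well, so
$$k^\gamma(c_+-c_-)/\Lambda\to2zv+\beta=1.$$
By (E.4), $c_\pm-\mu\to0$ and $W_\pm-\mu\stackrel{p}{\to}0$. In particular, $c_+<1$ eventually. Equations (E.2)–(E.4) now yield
$$U-L=(1+o_p(1))\frac{\sigma\Lambda}{1-\mu}=(1+o_p(1))\,\sigma\omega.$$
The conclusion does not depend on the subsequence. ∎

### F Proof of Theorem 4.2

Each ratio in (4.1) is a real-analytic function of $(\mathcal E_1,\dots,\mathcal E_{k+1})\in(0,\infty)^{k+1}$. It tends to one as $\mathcal E_2,\dots,\mathcal E_{k+1}\to0$ with $\mathcal E_1$ fixed. Since $W_-<1$ and $c_+<1$, none of these ratios is constant, so $W_-$ and $W_+$ have no atoms. Their supports are intervals. Hence $c_\pm$ are continuous in $\gamma$ and the weights, and the plug-in quantiles are consistent.

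The inequalities in Step 1 of Appendix E hold in the sample, with $\Gamma_j^\gamma$ in (4.1) replaced by $D_j$ and with the estimated weights. By (2.1), these bounds converge jointly to their counterparts in the limit experiment. This proves the error bounds. Equations (E.2) and (E.3) give the order of the length and, with Appendix E, the iterated limit.

It remains to check continuity of the optimal weights. For $\gamma<1$, it holds once $A>r+1$, by Proposition 3.1. For $\gamma\ge1$, the weights are locally constant. This includes $\gamma=1$, because $A<u^*\to0$ as $\gamma\uparrow1$ with $k$ fixed. ∎

We also verify the consistency of (4.4). Let $N$ be the number of clean observations with $X_i\le x$, and let $Q(u)=\theta-q(1-u)$. We may represent $D_j=Q(\Gamma_j/\Gamma_{N+1})$, with $N$ independent of the $\Gamma_j$.

Under Assumption 2, $Q$ is regularly varying at zero with index $\gamma$ (de Haan and Ferreira, 2006, Corollary 1.2.10). Since $Q$ is monotone, the convergence $Q(tu)/Q(u)\to t^\gamma$ as $u\downarrow0$ is uniform over $t\in(0,1]$. Thus, for any $l_n=o(n)$,
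$$\max_{1\le i\le l\le l_n}\left|\frac{D_i}{D_l}-\Big(\frac{\Gamma_i}{\Gamma_l}\Big)^\gamma\right|\stackrel{p}{\longrightarrow}0. \tag{F.1}$$
Combining this with $D_{jm-r_n}\le\theta-V_{jm}\le D_{jm}$ gives $(\theta-V_{jm})/D_{4m}\stackrel{p}{\to}(j/4)^\gamma$ for $j=1,2,4$. Hence $\hat\gamma\stackrel{p}{\to}\gamma$.

### G Proof of Theorem 5.1

**Part 1.** We first show that, on every sample,
$$|\hat s-s|\le J(s). \tag{G.1}$$
Suppose instead that $j=|\hat s-s|>J(s)$. Since $J(\hat s)\le J(s)$ and $j\le r_n$, both candidates pass at scale $j$. Call them $i$ and $i+j$. Condition (5.1) for $i$ says that $|R(i+j,j)-2^{\hat\gamma}|\ge\eta(\hat\gamma)$. For $i+j$, it gives the opposite strict inequality. This contradiction proves (G.1).

Under Assumption 4, $V_{s+j}=Y_{(j)}$, so
$$R(s,j)=\frac{D_{2j+1}-D_1}{D_{j+1}-D_1},\qquad R(s+j,j)=\frac{D_{3j+1}-D_{j+1}}{D_{2j+1}-D_{j+1}}.$$
Let $\Omega_j$ be the event that
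$$\Gamma_1\le\epsilon j\quad\text{and}\quad|\Gamma_{lj+1}-lj|\le\epsilon j\ \text{ for }l=1,2,3.$$
By compactness, we can choose $\epsilon=\epsilon(\mathcal K)>0$ with the following property. On $\Omega_j$, the two ratios above, computed with $\Gamma_i^\gamma$ in place of $D_i$, are within $\eta(\gamma)/4$ of $2^\gamma$ and $\chi(\gamma)$. Their denominators, divided by $\Gamma_{3j+1}^\gamma$, are also bounded away from zero.

Now use (F.1) with $l_n=3r_n+1$, together with $\hat\gamma\stackrel{p}{\to}\gamma$ and $|\chi(\gamma)-2^\gamma|\ge2\eta(\gamma)$. With probability tending to one, $s$ passes at every scale $j\le r_n$ for which $\Omega_j$ occurs. Chernoff's bound for sums of exponential variables gives
$$\limsup_n\mathbb P(J(s)>d)\le\sum_{j>d}\mathbb P(\Omega_j^c)\le C_1e^{-C_2d}. \tag{G.2}$$
Part 1 follows from (G.1) and (G.2).

**Part 2.** Fix $d$, put $j=d+1$, and work on the event $\{J(s)\le d\}$ with $r_n\ge j$. Then $\hat s$ passes at scale $j$. Since $2^{\hat\gamma}-1\ge2\eta(\hat\gamma)$, we have $R(\hat s,j)>1+\eta(\hat\gamma)$. Therefore,
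$$0\le V_{\hat s+1}-V_{\hat s+j+1}\le\frac{V_{\hat s+j+1}-V_{\hat s+2j+1}}{\eta(\hat\gamma)}.$$
By (G.1), the two ranks on the right lie between $s+1$ and $s+3d+3$. The corresponding outputs lie in $[Y_{(3d+3)},\theta]$. Hence
$$|V_{\hat s+1}-\theta|\le\{1+1/\eta(\hat\gamma)\}D_{3d+3}.$$
The right side is $O_p(a_n)$ by (2.1). Letting $d\to\infty$ in (G.2) proves part 2.

**Parts 3 and 4.** On the event $\{|\hat s-s|\le d\}$, the deletion removes no clean output and leaves at most $2d$ outliers. The remaining data then agree with a $2d$-contamination of the clean sample. Theorem 4.2 and part 1 give the bounds on the tail errors.

On every sample, the interval uses only outputs whose original ranks lie between $\hat s+1$ and $\hat s+k$. By parts 1 and 2 and (2.1), all these outputs are $\theta+O_p(a_n)$. Thus the length is $O_p(a_n)$.

Finally, if $d=\lfloor\log k\rfloor$, then $(2d,k)$ satisfies Assumption 3, $k/d^2\to\infty$, and $C_1e^{-C_2d}\to0$. For $\gamma\le1/2$, Proposition 3.1(3) gives $\omega(2d,k)\sim\omega_0(k)$. Part 4 follows from Theorem 4.2. ∎

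## References

Aragon, Y., A. Daouia, and C. Thomas-Agnan (2005). Nonparametric frontier estimation: a conditional quantile-based approach. *Econometric Theory* 21, 358–389.

Bhattacharya, S. and J. Beirlant (2019). Outlier detection and a tail-adjusted boxplot based on extreme value theory. arXiv:1912.02595.

Bhattacharya, S., M. Kallitsis, and S. Stoev (2019). Data-adaptive trimming of the Hill estimator and detection of outliers in the extremes of heavy-tailed data. *Electronic Journal of Statistics* 13, 1872–1925.

Cazals, C., J.-P. Florens, and L. Simar (2002). Nonparametric frontier estimation: a robust approach. *Journal of Econometrics* 106, 1–25.

Chen, M., C. Gao, and Z. Ren (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Annals of Statistics* 46, 1932–1960.

Chernozhukov, V. and I. Fernández-Val (2011). Inference for extremal conditional quantile models, with an application to market and birthweight risks. *Review of Economic Studies* 78, 559–589.

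Cooke, P. (1979). Statistical inference for bounds of random variables. *Biometrika* 66, 367–374.

Daouia, A., J.-P. Florens, and L. Simar (2010). Frontier estimation and extreme value theory. *Bernoulli* 16, 1039–1063.

de Haan, L. and A. Ferreira (2006). *Extreme Value Theory: An Introduction*. Springer.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22, 238–270.

Hall, P. (1982). On estimating the endpoint of a distribution. *Annals of Statistics* 10, 556–568.

Huber, P. J. (1965). A robust version of the probability ratio test. *Annals of Mathematical Statistics* 36, 1753–1758.

Huber, P. J. (1968). Robust confidence limits. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 10, 269–278.

Janssen, A. and F. Marohn (1994). On statistical information of extreme order statistics, local extreme value alternatives, and Poisson point processes. *Journal of Multivariate Analysis* 48, 1–30.

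Liu, X., T. T. Yang, and Y. Zhang (2022). Quasi-Bayesian inference for production frontiers. *Journal of Business & Economic Statistics* 40. arXiv:1709.08846.

Müller, U. K. and Y. Wang (2017). Fixed-$k$ asymptotic inference about tail properties. *Journal of the American Statistical Association* 112, 1334–1343.

Pickands, J. (1975). Statistical inference using extreme order statistics. *Annals of Statistics* 3, 119–131.

Rieder, H. (1994). *Robust Asymptotic Statistics*. Springer.

Weissman, I. (1981). Confidence intervals for the threshold parameter. *Communications in Statistics: Theory and Methods* 10, 549–557.

Woodroofe, M. (1972). Maximum likelihood estimation of a translation parameter of a truncated distribution. *Annals of Mathematical Statistics* 43, 113–122.

Zou, J., R. A. Davis, and G. Samorodnitsky (2020). Extreme value analysis without the largest values: what can be done? *Probability in the Engineering and Informational Sciences* 34. arXiv:1712.07381.
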